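# An Uncertainty Principle on the Space of Finite Signed Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $P_n$ be the empirical measure of an i.i.d. sample from a law $P$ on $\mathbb R$ with density $p_0$. We show that if $Q_n$ is consistent in total variation and lies within $o_P(n^{-1/2})$ of $P_n$ in the bounded Lipschitz metric $\beta$, then $n\,\beta(Q_n,P_n)\|Q_n-P\|_{TV}$ is asymptotically at least $(\Gamma(3/4)/\Gamma(1/4))^2(\int\sqrt{p_0})^2$. We construct an estimator that attains this bound whenever $p_0$ has an integrable derivative and the bounded Lipschitz ball is $P$-Donsker. For densities supported in $[0,1]$, an estimator that keeps the product bounded in probability at every density of integer smoothness $t$ cannot have error $o_P(n^{-2t/(4t+1)})$ at all infinitely differentiable densities, and this exponent is sharp.

Key words: adaptive estimation, plug-in property, total variation loss, bounded Lipschitz metric, exact constant, stable process.

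2020 Mathematics Subject Classification: primary 62G07; secondary 60F05, 60J65.

## 1. INTRODUCTION

On the space $M(\mathbb R)$ of finite signed Borel measures, consider the total variation norm $\|\mu\|_{TV}=|\mu|(\mathbb R)$ and the bounded Lipschitz metric

$$\beta(\mu,\nu)=\sup_{f\in\mathcal F_{BL}}\Big|\int f\,d(\mu-\nu)\Big|,\qquad \mathcal F_{BL}=\{f:\|f\|_\infty+\mathrm{Lip}(f)\le1\}.$$

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and density $p_0$, and let $P_n$ be their empirical measure. The two distances make opposite demands on an estimator $Q_n$ of $P$. To be efficient for $\beta$, it must stay within $o_P(n^{-1/2})$ of $P_n$. To be accurate in total variation, it must move away from $P_n$, which is singular with respect to $P$.

Giné and Nickl [9] proved that both demands can be met. Given an integer $T$ and a bound on a moment of $P$ of order greater than one, their estimator satisfies

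$$\beta(Q_n,P_n)\le\frac1{\sqrt n\log n}\tag{1}$$

and has total variation error $O_P(n^{-t/(2t+1)})$ whenever $p_0$ has $t\le T$ integrable derivatives. It thus has the plug-in property of Bickel and Ritov [1]. The left side of (1) is the remainder in the linear expansion of the estimator, and it bounds what is lost when $Q_n$ replaces $P_n$ in the integral of a Lipschitz function. We ask how small it can be made.

The answer is that the two distances cannot be reduced independently. Every $Q_n$ that is consistent in total variation and within $o_P(n^{-1/2})$ of $P_n$ satisfies, asymptotically in probability,

$$n\,\beta(Q_n,P_n)\,\|Q_n-P\|_{TV}\ \ge\ \kappa\Big(\int\sqrt{p_0}\Big)^2,\qquad \kappa:=\Big(\frac{\Gamma(3/4)}{\Gamma(1/4)}\Big)^2=0.1142\ldots\tag{2}$$

This holds at each $P$ separately, with no smoothness or tail assumption, and even if $Q_n$ is allowed to depend on $P$ (Theorem 1). If $\mathcal F_{BL}$ is $P$-Donsker and $p_0$ has an integrable derivative, an estimator attains the constant (Theorem 2). It follows that the bound in (1) can be lowered to $n^{-(T+1)/(2T+1)}$, and to no smaller order, while keeping the conclusions of Theorem 1 in [9]. Theorem 3 determines, for densities supported in $[0,1]$, how much adaptation is compatible with equality in (2).

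We are not aware of an earlier lower bound of the form (2). The closest result for empirical measures is due to del Barrio and Matrán [5]. They show, for uniform $P$, that trimming a fixed fraction of the sample reduces its Wasserstein distance to $P$ to the order $1/n$. This corresponds to a total variation budget that does not tend to zero, and the constant is not identified there. The least total variation of a function uniformly close to a Brownian path was studied by Łochowski and Miłoś [13]; see also Dunlap [8]. The metric $\beta$ leads instead to closeness in $L^1$, and our main step is to solve that problem exactly in the limit of a long time interval (Lemma 2).

Several ideas in the proofs are borrowed. Lemma 2 uses the level set decomposition of Chan and Esedoḡlu [4], the known link between truncated variation and reflection in an interval, and the duality between reflection and absorption (Siegmund [16]). Confining an estimator to a $\beta$-ball around $P_n$ is the device of [9]. Theorem 3 combines (2) with Ingster's [11] testing bound and with arguments from the theory of adaptive confidence sets (Robins and van der Vaart [15], Bull and Nickl [3]).

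## 2. AN UNCERTAINTY PRINCIPLE ON THE SPACE OF FINITE SIGNED MEASURES

### 2.1. Basic Setup

From now on $P$ is any Borel probability measure on $\mathbb R$, and $p_0$ is the density of its absolutely continuous part. We write $\mu f=\int f\,d\mu$ and put

$$J=J(P)=\int\sqrt{p_0},\qquad S(P)=\sum_{j\in\mathbb Z}P((j,j+1])^{1/2}.$$

The same notation is used for other finite positive measures. The Cauchy–Schwarz inequality gives $J\le S$. By Giné and Zinn [10], $S(P)<\infty$ if and only if $\mathcal F_{BL}$ is $P$-Donsker, that is, $\sqrt n(P_n-P)$ converges in law in $\ell^\infty(\mathcal F_{BL})$ to a tight $P$-Brownian bridge $G_P$. A finite moment of order greater than one implies $S(P)<\infty$.

For integer $t\ge1$, $\mathcal W_1^t(\mathbb R)$ is the Sobolev space with norm $\sum_{\alpha\le t}\|D^\alpha f\|_1$. The probability densities in $\mathcal W_1^t(\mathbb R)$ that vanish outside $[0,1]$ form a complete metric space $\mathcal D^t$. We set $\mathcal D^\infty=\bigcap_t\mathcal D^t$.

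An estimator is a map $Q_n$ from samples to $M(\mathbb R)$ such that $\beta(Q_n,P_n)$ and $\|Q_n-P\|_{TV}$ are measurable for every $P$. Other statements in probability are understood in outer probability where necessary. The quantities to be studied are

$$\Pi_n(Q,P)=n\,\beta(Q,P_n)\|Q-P\|_{TV}$$

and

$$\Delta_n(\delta)=\inf\{\|Q-P\|_{TV}:Q\in M(\mathbb R),\ \beta(Q,P_n)\le\delta\}.$$

A sequence $\delta_n>0$ is called *admissible* if $n\delta_n\to\infty$ and $\sqrt n\,\delta_n\to0$. Finally, $c=2\sqrt\kappa=2\Gamma(3/4)/\Gamma(1/4)$.

### 2.2. The Main Theorems

**Theorem 1.** *Let $X_1,\dots,X_n$ be i.i.d. with an arbitrary law $P$ on $\mathbb R$, and let $a<\kappa J^2\le\infty$.*

(a) *Let $Q_n$ be random finite signed measures, possibly depending on $P$, with $\|Q_n-P\|_{TV}=o_P(1)$ and $\beta(Q_n,P_n)=o_P(n^{-1/2})$. Then $\Pr(\Pi_n(Q_n,P)>a)\to1$.*

(b) *Let $\delta_n$ be admissible. Then $\Pr(n\delta_n\Delta_n(\delta_n)>a)\to1$. If $S(P)<\infty$, then*

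$$n\delta_n\Delta_n(\delta_n)\to\kappa J^2\quad\text{in probability},\tag{3}$$

*and this remains true if the infimum defining $\Delta_n$ is restricted to probability measures.*

To attain (3) without knowing $P$, we project a pilot estimator onto a $\beta$-ball around $P_n$. Let $K$ be a symmetric Schwartz function whose Fourier transform equals one near the origin, and let $K_h=h^{-1}K(\cdot/h)$. Let $P_n'$ and $P_n''$ be the empirical measures of the first $\lfloor n/2\rfloor$ observations and of the remaining ones. Among the functions $g_k=K_{1/k}*P_n'$, $1\le k\le n$, let $\tilde p_n$ be the first that minimizes

$$\max_{i,j\le n}\Big|\int_{\{g_i>g_j\}}g_k-P_n''\{g_i>g_j\}\Big|.$$

Enumerate the set $\mathcal Q$ of probability densities that are step functions with finitely many steps, rational knots and rational values. We identify densities with their measures. For integrable $g$ and $\delta>0$, consider the nonempty set of $q\in\mathcal Q$ with $\beta(q,P_n)<\delta$. Let $\hat p_n[g,\delta]$ be its first element for which $\|q-g\|_1$ is within $1/n$ of the infimum over this set. Our estimator is the probability measure $\hat P_n$ with density $\hat p_n=\hat p_n[\tilde p_n,\delta_n]$.

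**Theorem 2.** *Let $\delta_n$ be admissible. Then $\beta(\hat P_n,P_n)<\delta_n$ for every sample. Suppose that $S(P)<\infty$. Then*

$$\sqrt n(\hat P_n-P)\rightsquigarrow_{\ell^\infty(\mathcal F_{BL})}G_P.$$

*If $P$ is also absolutely continuous, then $\|\hat p_n-p_0\|_1=o_P(1)$. If moreover $p_0\in\mathcal W_1^t(\mathbb R)$ for an integer $t\ge1$, then*

$$\|\hat p_n-p_0\|_1=\frac{\kappa J^2+o_P(1)}{n\delta_n}+o_P\big(n^{-t/(2t+1)}\big).\tag{4}$$

*In the last case $\Pi_n(\hat P_n,P)\to\kappa J^2$ in probability, provided $\delta_n=O(n^{-(t+1)/(2t+1)})$.*

One might hope to choose $\delta_n$ from the data so that the estimator adapts to every smoothness and also attains equality in (2). This is impossible, even up to a constant factor.

**Theorem 3.** *Let $t\ge1$ be an integer and $\rho_n=n^{-2t/(4t+1)}$.*

(a) *Suppose an estimator satisfies $\|Q_n-P\|_{TV}=o_P(\rho_n)$ for every $p_0\in\mathcal D^\infty$. Then, for every $p_0$ in a dense $G_\delta$ subset of $\mathcal D^t$, $\Pi_n(Q_n,P)\to\infty$ in probability along a subsequence.*

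(b) *Let $r_n/\rho_n\to\infty$ and $r_n\le n^{-t/(2t+1)}$. There is an estimator, depending on $t$ and $r_n$, with $\beta(Q_n,P_n)=o(n^{-1/2})$ and the following properties. For every $p_0\in\mathcal D^t$,*

$$\Pi_n(Q_n,P)\to\kappa J^2\ \text{ in probability},\qquad\|Q_n-P\|_{TV}=O_P\big(n^{-t/(2t+1)}\big).$$

*For every $p_0\in\mathcal D^\infty$, $\|Q_n-P\|_{TV}=O_P(r_n)$.*

**Remark 1.** (The best bound in (1).) For an integer $T\ge1$, take $\delta_n=n^{-(T+1)/(2T+1)}$. Theorem 2 then gives all conclusions of Theorem 1 in [9], with an estimator that is a probability density and requires no known moment bound. Conversely, suppose an estimator has error $O_P(n^{-T/(2T+1)})$ at a single absolutely continuous $P$. By Theorem 1(a), it cannot satisfy $\beta(Q_n,P_n)=o_P(\delta_n)$ at that $P$.

**Remark 2.** (Unbounded smoothness, parametric models.) With $\delta_n=1/(\sqrt n\log n)$, (4) gives the rate $n^{-t/(2t+1)}$ for all $t$ at once. By Remark 1, no estimator with this property can improve (1) by a power of $n$. Theorem 1(a) also shows that $\beta(Q_n,P_n)=o_P(n^{-1/2})$ excludes $\|Q_n-P\|_{TV}=O_P(n^{-1/2})$ whenever $J>0$, even in a parametric model.

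**Remark 3.** (Uniformity.) All limits above are for fixed $P$. In particular, the last term in (4) is not claimed to be uniform over Sobolev balls, so it does not conflict with minimax lower bounds.

### 2.3. Proof of Theorem 1

For $\lambda>0$ define

$$\|\mu\|_{(\lambda)}=\sup\{\mu f:\|f\|_\infty\le1,\ \mathrm{Lip}(f)\le\lambda\},\qquad Z_n(\lambda)=\sqrt{n/\lambda}\,\|P_n-P\|_{(\lambda)}.$$

Writing $P_n-P=(Q-P)+(P_n-Q)$, we obtain for every $Q\in M(\mathbb R)$

$$\|Q-P\|_{TV}+(1+\lambda)\beta(Q,P_n)\ge\sqrt{\lambda/n}\,Z_n(\lambda).\tag{5}$$

The lower bounds are trivial if $J=0$. In (I) and (II) we therefore assume $J>0$ and fix $0<b<cJ$.

(I) *Proof of* (a). Put $A=\|Q_n-P\|_{TV}$ and $D=\beta(Q_n,P_n)$. Choose $1\le l_n\le\sqrt n$ tending to infinity so slowly that $\sqrt{l_n}(A+\sqrt nD)=o_P(1)$. By (5) and Lemma 1 below, with probability tending to one,

$$A+(1+\lambda)D\ge b\sqrt{\lambda/n}\qquad\text{for all }\lambda\in[l_n,n/l_n].$$

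If $A\le l_nD$, the choice $\lambda=l_n$ gives $3\sqrt{l_nn}\,D\ge b$. If $A\ge nD/l_n$, the choice $\lambda=n/l_n$ gives $3\sqrt{l_n}A\ge b$. Both events have probability tending to zero. In the remaining case we may take $\lambda=A/D$, which gives $(2+1/l_n)A\ge b\sqrt{A/(nD)}$, that is,

$$nAD\ge\frac{b^2}{(2+1/l_n)^2}.$$

Since $c^2/4=\kappa$, part (a) follows on letting $b\uparrow cJ$.

(II) *The lower bound in* (b). For $\theta>0$ let $\lambda=\theta^2/(n\delta_n^2)$. By admissibility, $\lambda\to\infty$ and $\lambda/n\to0$, so Lemma 1 applies. Multiplying (5) by $n\delta_n$ gives

$$n\delta_n\Delta_n(\delta_n)\ge\theta Z_n(\lambda)-\theta^2-n\delta_n^2.$$

For $\theta=b/2$, the right side exceeds $b^2/4-o(1)$ with probability tending to one.

(III) *The upper bound in* (b). Let $S(P)<\infty$, fix $\theta>cJ/2$ and take $\lambda$ as in (II). By (A1) in the Appendix, there is a coupling $\pi(dx,dy)$ of $P$ and $P_n$ with

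$$\int\min(2,\lambda|x-y|)\,d\pi=\|P_n-P\|_{(\lambda)}.$$

Let $N=\{\lambda|x-y|\le2\}$. Let $Q$ be the sum of the first marginal of $\pi|_N$ and the second marginal of $\pi|_{N^c}$. Then $Q$ is a probability measure, and

$$\|Q-P\|_{TV}\le A:=2\pi(N^c),\qquad\beta(Q,P_n)\le D:=\int_N|x-y|\,d\pi.$$

We have $A+\lambda D=\|P_n-P\|_{(\lambda)}$. Also $A+r^2\lambda D\ge\|P_n-P\|_{(r^2\lambda)}$ for each $r>0$, again by (A1). Put $A'=n\delta_nA$ and $D'=D/\delta_n$. Lemma 1 turns these relations into

$$A'+\theta^2D'=\theta cJ+o_P(1),\qquad A'+r^2\theta^2D'\ge r\theta cJ+o_P(1).$$

Subtracting gives $D'\le cJ/((1+r)\theta)+o_P(1)$ if $r<1$, and the reverse inequality if $r>1$. Letting $r\to1$, we find

$$D/\delta_n\to\frac{cJ}{2\theta}<1,\qquad n\delta_nA\to\frac{\theta cJ}2\qquad\text{in probability}.\tag{6}$$

Now let $\theta\downarrow cJ/2$ to obtain (3). □

It remains to prove Lemma 1, and the Brownian computation, Lemma 2, on which it depends.

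**Lemma 1.** *Let $l_n\to\infty$, $l_n\le\sqrt n$ and $\Lambda_n=[l_n,n/l_n]$. For every $P$ and every $b<cJ$,*

$$\Pr\Big(\inf_{\lambda\in\Lambda_n}Z_n(\lambda)>b\Big)\to1.$$

*If $S(P)<\infty$, then $\sup_{\lambda\in\Lambda_n}|Z_n(\lambda)-cJ|\to0$ in probability.*

*Proof.* For an integer $L\ge3$, let $\mathcal A_L$ be the class of functions $f$ on $[0,L]$ with $f(0)=f(L)=0$, $\|f\|_\infty\le1$ and $\mathrm{Lip}(f)\le1$. Define

$$\Phi_L(w)=\sup_{f\in\mathcal A_L}\int_0^Lwf'.\tag{7}$$

This is a seminorm on $L^1[0,L]$. It is bounded by $\|w\|_1$ and vanishes on constants. Let $B$ be standard Brownian motion. In steps (a)–(c), $\lambda=\lambda_n$ is any sequence with $\lambda\to\infty$ and $\lambda/n\to0$.

(a) *Reduction to blocks.* Partition $\mathbb R$ into intervals $I=(x_I,x_I+L/\lambda]$. Put $q_I=\lambda P(I)/L$ and

$$w_I(u)=\sqrt{n\lambda}\,(P_n-P)((x_I,x_I+u/\lambda]),\qquad0\le u\le L.$$

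Then $Ew_I(u)^2\le Lq_I$. Let $\|f\|_\infty\le1$, $\mathrm{Lip}(f)\le\lambda$ and $g(u)=f(x_I+u/\lambda)$. Integration by parts gives

$$\sqrt{n\lambda}\int_If\,d(P_n-P)=g(L)w_I(L)-\int_0^Lg'w_I.\tag{8}$$

Rescaled elements of $\mathcal A_L$ on different blocks can be glued together, so

$$\sqrt{n\lambda}\,\|P_n-P\|_{(\lambda)}\ge\sum_I\Phi_L(w_I).$$

In the other direction, $g$ becomes an element of $\mathcal A_L$ if it is replaced on $[0,1]$ and $[L-1,L]$ by linear pieces vanishing at $0$ and $L$. Hence (8) is at most

$$\Phi_L(w_I)+|w_I(L)|+2\int_{[0,1]\cup[L-1,L]}|w_I|.$$

Writing $I(x)$ for the block containing $x$, we conclude that

$$\frac1L\int E\Phi_L(w_{I(x)})\,dx\le EZ_n(\lambda)\le\frac1L\int\Big(E\Phi_L(w_{I(x)})+5\sqrt{Lq_{I(x)}}\Big)dx.\tag{9}$$

(b) *The limit in one block.* At almost every $x$, the distribution function of $P$ has the finite derivative $p_0(x)$. Fix such an $x$ and let $I=I(x)$. Then $\lambda P((x_I,x_I+u/\lambda])\to p_0(x)u$ for every $u$, and in particular $q_I\to p_0(x)$.

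The process $w_I$ is a sum of $n$ independent centered processes bounded by $\sqrt{\lambda/n}\to0$. Its covariance tends to $p_0(x)\min(u,v)$. By Lindeberg's theorem, its finite-dimensional laws converge to those of $\sqrt{p_0(x)}B$.

Let $w^k(u)=w(\lfloor ku\rfloor/k)$. The Cauchy–Schwarz inequality over the $kL$ cells gives

$$E\|w_I-w_I^k\|_1\le L\sqrt{q_I/k},\qquad E\|B-B^k\|_1\le L/\sqrt k.$$

For fixed $k$, $\Phi_L(w_I^k)$ is a Lipschitz function of finitely many values of $w_I$. These have bounded second moments, so its expectation tends to $\sqrt{p_0(x)}E\Phi_L(B^k)$. Letting $k\to\infty$, we get

$$E\Phi_L(w_{I(x)})\to\sqrt{p_0(x)}\,E\Phi_L(B).$$

(c) *Integration over $x$.* Fatou's lemma in (9) gives $\liminf EZ_n(\lambda)\ge JE\Phi_L(B)/L$. Letting $L\to\infty$ and using Lemma 2, we obtain $\liminf EZ_n(\lambda)\ge cJ$.

Suppose now that $S(P)<\infty$. The integrands in (9) are bounded by $C_L\sqrt{q_{I(x)}}$. Since $\int q_{I(x)}dx=1$, they are uniformly integrable on bounded sets. For $\lambda\ge L$ we also have

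$$\int_j^{j+1}\sqrt{q_{I(x)}}\,dx\le P((j-1,j+2])^{1/2},$$

which is summable in $j$. We may therefore pass to the limit under the integral:

$$\limsup EZ_n(\lambda)\le J\big(E\Phi_L(B)/L+5/\sqrt L\big).$$

Letting $L\to\infty$ shows that $EZ_n(\lambda)\to cJ$.

(d) *Concentration.* The sequence $\lambda_n$ was arbitrary, so the conclusions of (c) hold uniformly over the integers in $[l_n-1,n/l_n+1]$. Changing one observation changes $\|P_n-P\|_{(\lambda)}$ by at most $2/n$. By (A2),

$$\Pr(|Z_n(\lambda)-EZ_n(\lambda)|>\varepsilon)\le2e^{-\varepsilon^2\lambda/2}.$$

The sum of these bounds over the integers $\lambda\ge l_n-1$ tends to zero. This proves the lemma for integer $\lambda$. The general case follows because $\|\cdot\|_{(\lambda)}$ is nondecreasing in $\lambda$ and $\lceil\lambda\rceil/\lfloor\lambda\rfloor\to1$ uniformly on $\Lambda_n$. □

**Lemma 2.** *Let $B$ be standard Brownian motion and let $\Phi_L$ be as in* (7). *Then*

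$$\lim_{L\to\infty}\frac{E\Phi_L(B)}L=\frac{2\Gamma(3/4)}{\Gamma(1/4)}.$$

*Proof.* We split the variational problem into one problem for each level of $B$, solve each by reflection, and average over the levels.

(a) *Level sets.* We claim that, for continuous $w$,

$$\Phi_L(w)=\int_{\mathbb R}\Phi_L(1_{\{w>a\}})\,da.\tag{10}$$

For $f\in\mathcal A_L$ we have $\int f'=0$, and hence $\int wf'=\int da\int1_{\{w>a\}}f'$. This gives "$\le$".

For the converse, consider the seminorm $V(w)=\inf_g(\|g'\|_1+\|w-g\|_1)$ on $L^1[0,L]$, where $g$ runs over the continuous piecewise linear functions. By the Hahn–Banach theorem, some linear functional dominated by $V$ equals $V(w)$ at the given $w$. Since $V\le\|\cdot\|_1$, this functional is integration against a function $\varphi$ with $|\varphi|\le1$. Moreover $|\int\varphi g|\le\|g'\|_1$ for all $g$ as above.

Put $f(x)=\int_0^x\varphi$. Constant $g$ gives $f(L)=0$. Integration by parts then gives $|\int fg'|\le\|g'\|_1$ for all step functions $g'$, so $\|f\|_\infty\le1$. Thus $f\in\mathcal A_L$ and $V(w)\le\Phi_L(w)$.

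If $N_g(a)$ is the number of jumps of $1_{\{g>a\}}$, then

$$\Phi_L(1_{\{w>a\}})\le N_g(a)+\|1_{\{w>a\}}-1_{\{g>a\}}\|_1.$$

The integral of the right side over $a$ is $\|g'\|_1+\|w-g\|_1$. Taking the infimum over $g$ proves (10).

(b) *One level.* Let $s:[0,L]\to\{-1,1\}$ be measurable and $Y(x)=\int_0^xs$. Let $z=Y-\ell^++\ell^-$ be the reflection of $Y$ in $[-1,1]$, as in (A3), and let $m$ be the Lebesgue measure of $\{x\le L:|z(x)|<1\}$. We claim that

$$m-2\le\Phi_L(s)\le m+1.\tag{11}$$

On each component of $\{|z|<1\}$, $z$ has the same increments as $Y$. Any passage of $z$ between two values contains a passage that stays strictly between them, so $\mathrm{Lip}(z)\le1$. Near a point where $z=1$, $\ell^-$ is constant and $Y-z$ is nondecreasing; the symmetric statement holds where $z=-1$. Therefore, almost everywhere,

$$z'=s\ \text{ on }\{|z|<1\},\qquad z'=0\ \text{ and }\ s=z\ \text{ on }\{|z|=1\}.\tag{12}$$

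For the lower bound in (11), let $f$ equal $z$ on $[0,L-1]$ and go linearly to zero on $[L-1,L]$. Then $f\in\mathcal A_L$ and $\int sf'\ge(m-1)-1$.

For the upper bound, let $\chi(x)$ be the value of $z$ at its first visit to $\{-1,1\}$ in $[x,L]$. Keep $\chi$ constant after the last visit, and set $\chi\equiv1$ if there is none. Then $\chi=z$ on $\{|z|=1\}$. The function $\chi$ jumps exactly when $z$ begins a crossing from one barrier to the other. There are finitely many such points $x$, say $N$, and the jump at $x$ is $-2z(x)$. Integration by parts gives

$$\int\chi z'=\chi(L)z(L)+2N\ge2N-1,\qquad\int\chi f'\le2N\quad(f\in\mathcal A_L).$$

By (12), $\int|s-\chi|=\int(1-s\chi)=m-\int\chi z'$. Hence

$$\int sf'\le\int\chi f'+\int|s-\chi|\le m+1,$$

which proves (11).

(c) *Averaging over the levels.* Let $s_a=2\cdot1_{\{B>a\}}-1$, and let $z_a$ be the corresponding reflected path. Let $m_a$ be the measure of $\{x\in[2,L]:|z_a(x)|<1\}$. By (11), $|\Phi_L(s_a)-m_a|\le3$. Both terms vanish if $a$ lies outside $B([0,L])$, an interval of expected length $O(\sqrt L)$.

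By (10), $\Phi_L(B)=\frac12\int\Phi_L(s_a)\,da$. Apply Fubini's theorem, substitute $a=B(x)-y$, and use the symmetry of $B$. This gives

$$E\Phi_L(B)=\int_2^L\psi(x)\,dx+O(\sqrt L),\qquad\psi(x)=\int_0^\infty\Pr\big(|z_{B(x)-y}(x)|<1\big)\,dy.\tag{13}$$

(d) *Time reversal.* Fix $x>2$ and $y>0$, and write $s,Y,z$ for the objects at level $B(x)-y$. The process $W(u)=B(x-u)-B(x)$ is a Brownian motion on $[0,x]$, which we extend to $[0,\infty)$. Put

$$R(u)=\int_0^u\mathrm{sgn}(y+W(v))\,dv,$$

$$\zeta_0=\inf\{u:R(u)<0\},\qquad\zeta_2=\inf\{u:R(u)=2\}.$$

Almost surely, $R(u)=Y(x)-Y(x-u)$ for $u\le x$. The time $\zeta=\min(\zeta_0,\zeta_2)$ is almost surely finite, because $y+W$ has excursions longer than $2$. By continuity, $\zeta_0\ne\zeta_2$. We claim that on $\{\zeta<x\}$,

$$|z(x)|<1\iff\zeta_0<\zeta_2.\tag{14}$$

First let $\zeta_2<\zeta_0$. If $z<1$ throughout $[x-\zeta_2,x]$, then $\ell^+$ is constant there and $z(x)\ge z(x-\zeta_2)+2\ge1$, which is absurd. So there is a last time $x-v$ in this interval at which $z=1$. Then $z(x)\ge1+R(v)\ge1$, that is, $z(x)=1$.

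Next let $\zeta_0<\zeta_2$. Choose $u\le x$ with $R(u)<0$ and $R<2$ on $[0,u]$. If $z>-1$ throughout $[x-u,x]$, then $z(x)\le z(x-u)+R(u)<1$. Otherwise, let $x-v$ be the last time in this interval at which $z=-1$; then $z(x)\le-1+R(v)<1$. Finally, $s=1$ just to the left of $x$ because $y>0$, so (12) gives $z(x)>-1$. This proves (14).

Let $\tau_y$ be the first zero of $y+W$. If $\tau_y\ge2$, then $\zeta=\zeta_2=2$. Hence $\Pr(\zeta\ge x)$ and $\Pr(\zeta_0<\zeta_2)$ are both at most $\Pr(\tau_y<2)$. This bound is integrable in $y$, since

$$\int_0^\infty\Pr(\tau_y<v)\,dy=E\max_{[0,v]}W=\sqrt{2v/\pi}.\tag{15}$$

By (14) and dominated convergence, $\psi$ is bounded on $(2,\infty)$ and

$$\lim_{x\to\infty}\psi(x)=\int_0^\infty\Pr(\zeta_0<\zeta_2)\,dy.\tag{16}$$

(e) *The exit probability.* Condition on $\tau_y=v<2$, so that $R(\tau_y)=v$. Observe $R$ after $\tau_y$ at the inverse local times of $y+W$ at zero. By (A4), this gives a symmetric $1/2$-stable process started at $v$. The process $R$ is monotone during each excursion of $y+W$, so it only fills in the jumps of the stable process.

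Consequently, an upward exit of the stable process from $(0,2)$ implies $\zeta_2<\zeta_0$. For $0<\varepsilon<2-v$, a downward exit from $(-\varepsilon,2-\varepsilon)$ implies $\zeta_0<\zeta_2$. Let $\xi$ have the $\mathrm{Beta}(1/4,1/4)$ law, independently of $W$. The exit formula in (A4) gives

$$\Pr(2\xi>v+\varepsilon)\le\Pr(\zeta_0<\zeta_2\mid\tau_y=v)\le\Pr(2\xi>v).$$

Letting $\varepsilon\to0$, we get $\Pr(\zeta_0<\zeta_2)=\Pr(\tau_y<2\xi)$. By (15), the limit in (16) equals

$$\frac2{\sqrt\pi}E\sqrt\xi=\frac2{\sqrt\pi}\cdot\frac{\Gamma(3/4)\Gamma(1/2)}{\Gamma(1/4)}=\frac{2\Gamma(3/4)}{\Gamma(1/4)}.$$

The lemma now follows from (13). □

### 2.4. Proof of Theorem 2

The bound $\beta(\hat P_n,P_n)<\delta_n$ holds by construction. Since $\delta_n=o(n^{-1/2})$, the limit theorem follows from [10]. From now on $P$ is absolutely continuous and $S(P)<\infty$.

(I) *The projection.* Take $Q$, $A$ and $D$ from step (III) of Section 2.3. By (6), $D<\delta_n$ with probability tending to one. The measure $Q$ is the sum of a measure dominated by $P$, of mass $1-A/2$, and finitely many atoms. Spread each atom uniformly over a sufficiently short interval. This gives a probability density $q$ with $\beta(q,P_n)<\delta_n$ and $\|q-p_0\|_1\le A$.

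The set $\mathcal Q$ is $L^1$-dense among probability densities, and $\beta$ is dominated by the total variation distance. Hence, for every integrable $g$,

$$\|\hat p_n[g,\delta_n]-g\|_1\le\|q-g\|_1+1/n\le A+\|g-p_0\|_1+1/n.$$

Use (6) and let $\theta\downarrow cJ/2$. We obtain, with an $o_P(1)$ term that does not depend on $g$,

$$\|\hat p_n[g,\delta_n]-p_0\|_1\le\frac{\kappa J^2+o_P(1)}{n\delta_n}+2\|g-p_0\|_1.\tag{17}$$

(II) *The pilot.* Apply (A5), and then (A2) conditionally on $P_n'$ to each of the at most $n^2$ sets $\{g_i>g_j\}$. This gives

$$\|\tilde p_n-p_0\|_1\le3\min_{k\le n}\|g_k-p_0\|_1+O_P\big(\sqrt{(\log n)/n}\big).$$

Subadditivity of the square root gives $S(\mu*\nu)\le2S(\mu)S(\nu)$ for positive measures, and $S((K^2)_{1/k})\le S(K^2)<\infty$. Since $J\le S$, it follows that

$$E\|g_k-K_{1/k}*p_0\|_1\le\sqrt{\frac k{\lfloor n/2\rfloor}}\int\sqrt{(K^2)_{1/k}*p_0}\le C\sqrt{k/n}.$$

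The bias $\|K_h*p_0-p_0\|_1$ tends to zero with $h$, so $\|\tilde p_n-p_0\|_1=o_P(1)$.

Let $p_0\in\mathcal W_1^t(\mathbb R)$. The moments of $K$ of orders $1,\dots,t$ vanish. Taylor's formula and continuity of translation in $L^1$ therefore give

$$\|K_h*p_0-p_0\|_1\le\frac{h^t}{t!}\int|u^tK(u)|\sup_{|v|\le|u|}\|D^tp_0(\cdot-hv)-D^tp_0\|_1\,du=o(h^t).$$

Take $k=\lceil\varepsilon n^{1/(2t+1)}\rceil$, and let first $n\to\infty$ and then $\varepsilon\to0$. This shows that $\|\tilde p_n-p_0\|_1=o_P(n^{-t/(2t+1)})$.

Inserting $g=\tilde p_n$ in (17) proves consistency and the upper bound in (4). The lower bound in (4) is Theorem 1(b). If $\delta_n=O(n^{-(t+1)/(2t+1)})$, then (4) gives $\Pi_n(\hat P_n,P)\le\kappa J^2+o_P(1)$, and Theorem 1(a) gives the reverse inequality. □

### 2.5. Proof of Theorem 3

(I) *Proof of* (a). Write $\Pr_p$ for probability under the density $p$. For integers $j\ge2$ define

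$$U_j=\big\{p\in\mathcal D^t:\ \Pr\nolimits_p(\Pi_n(Q_n,p)>j)>1-1/j\ \text{ for some }n\ge j\big\}.$$

Let $p_i\to p$ in $L^1$ and fix $n$. Then $\Pi_n(Q_n,p_i)\to\Pi_n(Q_n,p)$ for every sample, and the laws of the sample converge in total variation. By Fatou's lemma, $U_j$ is open. By Baire's theorem, it suffices to show that $U_j$ is dense. Contracting the support and mollifying shows that $\mathcal D^\infty$ is dense in $\mathcal D^t$, so we need only approximate a given $p\in\mathcal D^\infty$.

Choose an interval $I\subset[0,1]$ on which $p\ge\eta>0$. Choose a nonzero smooth function $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$. Let $0<\varepsilon<\eta$ and $k=\lceil n^{2/(4t+1)}\rceil$. For signs $\sigma_i=\pm1$ put

$$p_\sigma(x)=p(x)+\varepsilon k^{-t}\sum_i\sigma_i\phi(kx-i),$$

where the sum is over the $i$ with $[i/k,(i+1)/k]\subset I$. Each $p_\sigma$ lies in $\mathcal D^t$, within Sobolev distance $C\varepsilon$ of $p$. There is also $d>0$ such that $\|p_\sigma-p\|_1\ge2d\rho_n$ for all $\sigma$ and all large $n$.

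The sequence $\delta_n=j/(dn\rho_n)$ is admissible, and $J(p)>0$. By Theorem 1(b), under $\Pr_p$ the quantity $\Delta_n(\delta_n)$ has the exact order $\rho_n$. Since the error of $Q_n$ is $o_P(\rho_n)$, the event

$$E_n=\{\|Q_n-p\|_{TV}\le d\rho_n,\ \beta(Q_n,P_n)>\delta_n\}$$

satisfies $\Pr_p(E_n)\to1$. On $E_n$ we have $\Pi_n(Q_n,p_\sigma)>j$ for every $\sigma$.

Let $M_n$ be the likelihood ratio, with respect to $p^{\otimes n}$, of the uniform mixture of the $p_\sigma^{\otimes n}$. Put

$$b_i=\varepsilon^2k^{-2t}\int_I\frac{\phi(kx-i)^2}{p(x)}\,dx\le\frac{\varepsilon^2}{\eta}k^{-2t-1}.$$

Averaging over two independent uniform sign vectors, we get

$$E_pM_n^2=E_{\sigma,\sigma'}\Big(1+\sum_i\sigma_i\sigma_i'b_i\Big)^n\le\prod_i\cosh(nb_i)\le\exp\Big(\frac{\varepsilon^4n^2}{2\eta^2k^{4t+1}}\Big)=O(1).$$

By the Cauchy–Schwarz inequality, the probability of $E_n^c$ under the mixture tends to zero. So for large $n$ there is a $\sigma$ with $\Pr_{p_\sigma}(E_n)>1-1/j$, and then $p_\sigma\in U_j$. Since $\varepsilon$ was arbitrary, $U_j$ is dense.

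(II) *Proof of* (b). Let $H_k$ be the orthogonal projection in $L^2[0,1]$ onto piecewise polynomials of degree less than $2t$ on $k$ equal cells. Every $p_0\in\mathcal D^t$ is bounded. Taylor's formula on each cell gives $\|p_0-H_kp_0\|_1=O(k^{-t})$, and $\|p_0-H_kp_0\|_2=O(k^{-2t})$ if $p_0\in\mathcal D^\infty$.

Now take $k=\lceil n^{1/(4t+1)}\rceil$. Let $\bar p_n$ be the unbiased orthogonal series estimator of $H_kp_0$, and put $v_n=\|(H_{k^2}-H_k)p_0\|_2$. Since $E\|\bar p_n-H_kp_0\|_2^2=O(k/n)=O(\rho_n^2)$, we have

$$\|\bar p_n-p_0\|_1\le v_n+O_P(\rho_n)\qquad(p_0\in\mathcal D^t).\tag{18}$$

Let $(e_i)$ be an orthonormal basis of the range of $H_{k^2}-H_k$, and set $V_n=\sum_i(P_n'e_i)(P_n''e_i)$. Then $EV_n=v_n^2$. The covariance matrix of $(e_i(X_1))_i$ has dimension $O(k^2)$ and operator norm at most $\|p_0\|_\infty$. Hence $\mathrm{Var}\,V_n=O(v_n^2/n+k^2/n^2)$, and

$$V_n=v_n^2+O_P(v_n\rho_n+\rho_n^2).$$

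Let $F_n=\{V_n\le r_n\rho_n\}$. The last display gives $v_n1_{F_n}=O_P(\sqrt{r_n\rho_n})$. By (18),

$$\|\bar p_n-p_0\|_11_{F_n}=o_P(r_n).$$

If $p_0\in\mathcal D^\infty$, then $v_n=O(\rho_n)$, and so $\Pr(F_n)\to1$.

Define $Q_n$ to have density $\hat p_n[\bar p_n,1/(nr_n)]$ on $F_n$, and density $\hat p_n[\tilde p_n,n^{-(t+1)/(2t+1)}]$ on $F_n^c$. Both radii are admissible. On each of the two events, the error of the pilot is $o_P(1/(n\delta_n))$, where $\delta_n$ is the radius used there. Thus (17) gives the two stated rates, as well as $\Pi_n(Q_n,P)\le\kappa J^2+o_P(1)$. Theorem 1(a) gives the reverse inequality. □

### 2.6. Appendix: Results Used in the Proofs

(A1) *Kantorovich–Rubinstein duality* (Dudley [7], Section 11.8). For probability measures $P,P'$ on $\mathbb R$,

$$\|P-P'\|_{(\lambda)}=\min_\pi\int\min(2,\lambda|x-y|)\,d\pi,$$

where $\pi$ runs over their couplings. Here we use that the 1-Lipschitz functions for the metric $\min(2,\lambda|x-y|)$ are, up to additive constants, those with $\|f\|_\infty\le1$ and $\mathrm{Lip}(f)\le\lambda$.

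(A2) *Bounded differences* (Devroye and Lugosi [6], Chapter 2). Let $F$ be a function of $n$ independent variables that changes by at most $b$ when one of them is changed. Then $\Pr(|F-EF|>x)\le2\exp(-2x^2/(nb^2))$.

(A3) *Reflection in an interval* (Kruk, Lehoczky, Ramanan and Shreve [12]). Let $Y$ be continuous with $Y(0)=0$. There are unique continuous nondecreasing functions $\ell^+,\ell^-$, vanishing at $0$, such that $z=Y-\ell^++\ell^-$ takes values in $[-1,1]$ and $\ell^\pm$ increases only on $\{z=\pm1\}$. The map $Y\mapsto z$ is continuous for locally uniform convergence, and $z(x)$ depends only on the restriction of $Y$ to $[0,x]$.

(A4) *Stable processes.* Let $W$ be Brownian motion started at zero, with inverse local time $\gamma_l$ at zero. Then $l\mapsto\int_0^{\gamma_l}\mathrm{sgn}\,W(u)\,du$ is the difference of two independent, identically distributed $1/2$-stable subordinators (Revuz and Yor [14], Chapter XII). A symmetric $\alpha$-stable process, $0<\alpha<2$, started at $v\in(a,b)$, first leaves $(a,b)$ upwards with probability $\Pr(\xi\le(v-a)/(b-a))$, where $\xi$ has the $\mathrm{Beta}(\alpha/2,\alpha/2)$ law (Blumenthal, Getoor and Ray [2]).

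(A5) *Yatracos' minimum distance selection* ([6], Chapter 6). Let $g_1,\dots,g_n$ be integrable functions with integral one, and let $\mathcal Y$ be the family of sets $\{g_i>g_j\}$. Let $\nu$ be an empirical measure, and let $g^*$ minimize $\max_{A\in\mathcal Y}|\int_Ag_k-\nu(A)|$ over $k$. If $P$ has density $p_0$, then

$$\|g^*-p_0\|_1\le3\min_k\|g_k-p_0\|_1+4\max_{A\in\mathcal Y}|\nu(A)-P(A)|.$$

## REFERENCES

1. P. J. Bickel and Y. Ritov, "Nonparametric Estimators which Can Be 'Plugged-In'", Ann. Statist. **31**, 1033–1053 (2003).
2. R. M. Blumenthal, R. K. Getoor, and D. B. Ray, "On the Distribution of First Hits for the Symmetric Stable Processes", Trans. Amer. Math. Soc. **99**, 540–554 (1961).
3. A. D. Bull and R. Nickl, "Adaptive Confidence Sets in $L^2$", Probab. Theory Related Fields **156**, 889–919 (2013).
4. T. F. Chan and S. Esedoḡlu, "Aspects of Total Variation Regularized $L^1$ Function Approximation", SIAM J. Appl. Math. **65**, 1817–1837 (2005).
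5. E. del Barrio and C. Matrán, "The Empirical Cost of Optimal Incomplete Transportation", Ann. Probab. **41**, 3140–3156 (2013).
6. L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation* (Springer, New York, 2001).
7. R. M. Dudley, *Real Analysis and Probability* (Cambridge Univ. Press, Cambridge, 2002).
8. A. Dunlap, "Expected Regularized Total Variation of Brownian Motion", arXiv:1511.03633 (2015).
9. E. Giné and R. Nickl, "Adaptation on the Space of Finite Signed Measures", Math. Methods Statist. **17**, 113–122 (2008).
10. E. Giné and J. Zinn, "Empirical Processes Indexed by Lipschitz Functions", Ann. Probab. **14**, 1329–1338 (1986).
11. Yu. I. Ingster, "Minimax Testing of Nonparametric Hypotheses on a Distribution Density in the $L_p$ Metrics", Theory Probab. Appl. **31**, 333–337 (1987).
12. Ł. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve, "An Explicit Formula for the Skorokhod Map on $[0,a]$", Ann. Probab. **35**, 1740–1768 (2007).
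13. R. M. Łochowski and P. Miłoś, "On Truncated Variation, Upward Truncated Variation and Downward Truncated Variation for Diffusions", Stochastic Process. Appl. **123**, 446–474 (2013).
14. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, Berlin, 1999).
15. J. Robins and A. W. van der Vaart, "Adaptive Nonparametric Confidence Sets", Ann. Statist. **34**, 229–253 (2006).
16. D. Siegmund, "The Equivalence of Absorbing and Reflecting Barrier Problems for Stochastically Monotone Markov Processes", Ann. Probab. **4**, 914–924 (1976).
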